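\documentclass[11pt,a4paper]{article}
\usepackage[margin=26mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\expit}{expit}
\DeclareMathOperator{\logit}{logit}
\title{\bfseries A Short Proof of Finite-Sample Improvement for\\ Covariance-Calibrated Prediction-Powered Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Covariance-calibrated prediction-powered inference (CC-PPI) adjusts the weight of a generalized method of moments (GMM) criterion by a spectrally clipped update. Chen, Bai and Zhu proved that the adjustment strictly lowers risk in a multiparameter Gaussian linear model with small noise, and that the gain survives small changes in the predictor and the designs. We prove their theorem in full by a shorter argument. Clipping is multiplication by a continuous factor, so a classical least-squares identity writes the risk difference exactly as the fourth power of the noise level times a continuous function. It remains to evaluate that function at zero noise, where the weight is a multiple of the identity. No Taylor expansion, remainder estimate, truncation or change of measure is needed. The argument also extends the theorem from coordinate designs to isotropic designs.
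\end{abstract}

\section{Introduction}

Prediction-powered inference (PPI) combines a small labeled sample with predictions on a larger unlabeled one \citep{ppi}. Refinements such as PPI++ \citep{ppipp} are designed to lower asymptotic variance. Two estimators with the same limit can still have different risks at a given sample size. The sign of that difference is hard to determine when the weights and the fit use the same responses.

\citet{cbz} determine it for covariance-calibrated PPI (CC-PPI), a generalized method of moments (GMM) estimator \citep{hansen} whose estimated covariance receives a spectrally clipped correction. Their main finite-sample guarantee, Theorem~4.1, says that the correction strictly lowers risk in a Gaussian linear model with small noise. Their proof, the only one we know, occupies their Supplementary Section~S3.8 and draws on Sections~S1.13, S3.4 and~S3.5. It computes the covariance blocks, expands the fit to third order on an event where clipping is inactive, bounds a fifth-order remainder, controls the complementary Gaussian tail, and handles prediction error by a likelihood-ratio argument.

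We give a proof that needs none of these five steps. We subtract the two fits before taking any limit. Their difference contains the covariance correction as an exact factor, whether or not clipping is active, and this displays the order of the risk difference at once. A single continuity observation then gives both the small-noise sign and all the stability assertions.

Exact formulas for the difference of two weighted least-squares fits are classical \citep{haberman}, and a differential version underlies the variance correction of \citet{windmeijer}. \citet[Section~S4]{cbz} derive a whitened version to study calibration strength, but do not use it for their Theorem~4.1. Two ingredients of our proof do come from theirs: the Gaussian fourth-moment calculation, and dominated convergence under a polynomial envelope, which they apply to design perturbations. Comparing estimators at small noise goes back to \citet{kadane}. Exact finite-sample risks for PPI++ in mean estimation are given by \citet{mani}.

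Our contribution is the factorization through the clipping map and the short proof that results. Because the covariance blocks are never computed, the proof applies to isotropic designs with arbitrary rows. We also record brief proofs of the other two strict-improvement theorems in the main text of \citet{cbz}, on scalar corrections and on logistic regression.

Section~\ref{sec:setup} defines the estimator, Section~\ref{sec:results} states the results, and Section~\ref{sec:discussion} discusses their scope. Supplementary Section~\ref{supp:main} contains the entire proof of the main theorem.

\section{The Covariance-Calibrated Estimator}
\label{sec:setup}

The definitions in this section are those of \citet{cbz}. Vector norms are Euclidean and matrix norms are operator norms.

\subsection{Model and moments}
Fix a labeled design $X\in\mathbb R^{n\times d}$ of full column rank and an unlabeled design $U\in\mathbb R^{N\times d}$, with rows $X_i^\top$ and $U_i^\top$. No intercept is added. The responses are $Y=X\beta+\sigma Z$ with $Z\sim N(0,I_n)$, and $f$ is a fixed predictor. The outcome score is $\psi(x,y;\theta)=x(x^\top\theta-y)$ and the prediction score is $h(x;\theta)=\psi(x,f(x);\theta)$. Put
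\[
 m_1(\theta)=\frac1n\sum_{i=1}^n\psi(X_i,Y_i;\theta),\qquad
 m_2(\theta)=\frac1N\sum_{i=1}^N h(U_i;\theta)-\frac1n\sum_{i=1}^n h(X_i;\theta).
\]
The stacked moment $\widehat g=(m_1^\top,m_2^\top)^\top$ is affine in $\theta$, with the full-column-rank Jacobian
\[
 H=\begin{pmatrix}X^\top X/n\\ U^\top U/N-X^\top X/n\end{pmatrix}.
\]

\subsection{Calibration and the fitted parameter}
Evaluate all scores at the supervised pilot $t$, the root of $m_1$. Empirical covariances are centered and have divisor $n$ or $N$. Let $C_L$ and $C_U$ be the covariances of the prediction score in the labeled and unlabeled samples. With a ridge $\eta>0$, $\rho=n/N$ and $T=(I_d,-I_d)^\top$, the uncalibrated covariance and the raw update are
\[
 S=\widehat{\operatorname{Cov}}_L\begin{pmatrix}\psi\\-h\end{pmatrix}
   +\diag(0,\rho C_U)+\eta I_{2d},\qquad
 \Delta=T(C_U-C_L)T^\top .
\]
A scalar function acts on a symmetric matrix through its eigenvalues. Let $\clip$ be truncation to $[-1/2,1/2]$. For a strength $\lambda\in[0,1]$, set
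\[
 E=S^{-1/2}\Delta S^{-1/2},\qquad
 \Delta_p=S^{1/2}\clip(E)S^{1/2},\qquad
 S_\lambda=S+\lambda\Delta_p .
\]
By construction,
\begin{equation}\label{eq:order}
 S\succeq\eta I,\qquad \tfrac12S\preceq S_\lambda\preceq\tfrac32S .
\end{equation}
The fit $\widehat\beta_\lambda$ minimizes $\widehat g(\theta)^\top S_\lambda^{-1}\widehat g(\theta)$ over $\mathbb R^d$. Uncalibrated GMM has $\lambda=0$, and CC-PPI has $\lambda=1/2$. For $A\succ0$ write $F(A)=(H^\top A^{-1}H)^{-1}H^\top A^{-1}$, and abbreviate $F_\lambda=F(S_\lambda)$. The normal equations give $\widehat\beta_\lambda-\beta=-F_\lambda\widehat g(\beta)$, so the risk is
\begin{equation}\label{eq:risk}
 R(\lambda)=\E\|\widehat\beta_\lambda-\beta\|^2=\E\|F_\lambda\widehat g(\beta)\|^2 .
\end{equation}

The numbers $n,N,d,\eta$ stay fixed throughout. A \emph{configuration} consists of the remaining inputs: $\sigma\ge0$, $\beta$, a full-column-rank $X$, $U$, and the $n+N$ prediction values.

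\section{Finite-Sample Risk Comparisons}
\label{sec:results}

\subsection{Calibration in linear regression}
The main result is Theorem~4.1 of \citet{cbz}.

\begin{theorem}[Multiparameter linear improvement]\label{thm:main}
Let $d\ge2$ and $a>0$. For each coordinate vector $e_j$, suppose that exactly $m\ge2$ rows of $X$ and $M\ge1$ rows of $U$ lie in $\{ae_j,-ae_j\}$, and that the remaining rows vanish. Suppose that $p=m/n$ and $u=M/N$ satisfy
\[
 0<u<p,\qquad (d+2)(p+u)<3 .
\]
Let $f(x)=x^\top\alpha$ and $\mu=\beta-\alpha$. For every ridge $\eta>0$ there is $\sigma_0>0$ such that, for each $\sigma\in(0,\sigma_0)$,
\[
 R(1/2)<R(0)
\]
at $\mu=0$. For each such $\sigma$, the inequality also holds for all $\mu$ near zero and all sufficiently small perturbations of the designs and prediction values, whether or not the perturbed designs are orthogonal.
\end{theorem}

The further conditions $dp\le1$ and $du\le1$ in the original statement hold automatically, since they only count rows.

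The designs in Theorem~\ref{thm:main} are \emph{isotropic}, in the sense that
\begin{equation}\label{eq:iso}
 X^\top X/n=a_LI_d,\qquad U^\top U/N=a_UI_d,\qquad 0<a_U<a_L .
\end{equation}
For any such designs put $\delta=a_L-a_U$, $q=a_L^2+\delta^2$, $k=a_L^2/q<1$ and
\begin{equation}\label{eq:Gamma}
 \Gamma=3\Bigl(\frac1n\sum_{i=1}^n\|X_i\|^4-\frac1N\sum_{i=1}^N\|U_i\|^4\Bigr)
        -d(d+2)(a_L^2-a_U^2).
\end{equation}

\begin{proposition}[Continuity and exact factorization]\label{prop:factor}
Fix $\lambda\in[0,1]$.
\begin{enumerate}
\item[(a)] The risk $R(\lambda)$ is a finite continuous function of the configuration.
\item[(b)] Fix designs satisfying \eqref{eq:iso} and let $f(x)=x^\top\beta$. There is a continuous function $\Phi$ on $[0,\infty)$ such that, for every $\sigma\ge0$,
\begin{equation}\label{eq:factor}
 R(0)-R(\lambda)=\lambda\sigma^4\Phi(\sigma),\qquad
 \Phi(0)=\frac{2a_La_U\delta(a_L+\delta)}{\eta n^2q^3}\,\Gamma .
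\end{equation}
\end{enumerate}
\end{proposition}

The conclusions of Theorem~\ref{thm:main} therefore hold at every positive strength and for all isotropic designs with $\Gamma>0$. On coordinate designs, $\Gamma>0$ is exactly the condition $(d+2)(p+u)<3$. Supplementary Section~\ref{supp:main} proves the proposition and the theorem.

For another example, take isotropic designs with $d\ge2$ whose unlabeled rows all have the same length. The second average in \eqref{eq:Gamma} equals $d^2a_U^2$, and the first is at least $d^2a_L^2$ by Jensen's inequality. Hence $\Gamma\ge2d(d-1)(a_L^2-a_U^2)>0$.

\subsection{Scalar corrections and logistic regression}
The next two results are Theorems~3.2 and~4.2 of \citet{cbz}, the first with an arbitrary ridge in place of $n^{-2}$. Neither is used to prove Theorem~\ref{thm:main}.

\begin{theorem}[Comparison with scalar corrections]\label{thm:scalar}
Assume \eqref{eq:iso}, and let $f(x)=x^\top\alpha$, $\mu=\beta-\alpha$ and $v_0=d/(na_L)$. Let $R^P$ be the infimum, over measurable rules $\ell=\ell(Y)\in[0,1]$, of the risk of the root of $m_1+\ell m_2=0$. At $\mu=0$,
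\[
 R^P=v_0\sigma^2,\qquad R(0)=k^2v_0\sigma^2+O(\sigma^4)\quad(\sigma\to0).
\]
For each sufficiently small $\sigma>0$, we have $R(0)<R^P$ for all $\mu$ near zero.
\end{theorem}

For logistic regression, use $\psi(x,y;\theta)=x\{\expit(x^\top\theta)-y\}$ in the definitions of the moments, the pilot, $S_\lambda$ and $\widehat\beta_\lambda$.

\begin{theorem}[Conditional logistic improvement]\label{thm:logistic}
Let $d\ge1$ and $a>0$. For each $j$, suppose that three rows of $X$ and $M$ rows of $U$ equal $ae_j$, and that the remaining rows vanish. Suppose that $p=3/n$ and $u=M/N$ satisfy $0<u<p$ and $d(p+u)<1$. Let $f\equiv1/2$, and let the $Y_i$ be independent Bernoulli variables with means $\expit(X_i^\top\beta)$. Write $K_j$ for the number of successes in group $j$, and $\mathcal E$ for the event that every $K_j$ is $1$ or $2$.

On $\mathcal E$ the fit exists uniquely and equals $\bigl((2K_j-3)b_\lambda\bigr)_{j\le d}$, where the deterministic number $b_\lambda>0$ in \eqref{eq:odds} decreases strictly in $\lambda$. The risks conditional on $\mathcal E$ satisfy
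\[
 R^c(0)-R^c(1/2)=(b_0-b_{1/2})\Bigl\{d(b_0+b_{1/2})-2\sum_j\beta_j\tanh(a\beta_j/2)\Bigr\},
\]
which is positive when $\|\beta\|^2<d(b_0+b_{1/2})/a$.
\end{theorem}

Supplementary Section~\ref{supp:other} proves both. These two proofs follow the outlines of the originals. In the first, the tools of Section~\ref{supp:main} replace the explicit remainder estimates. In the second, one odds formula replaces the separate checks of range and monotonicity.

\section{Discussion}
\label{sec:discussion}

At small noise the ridge dominates the estimated covariance. The sign of the gain then depends on one quantity: the expected difference between the labeled and unlabeled empirical variances of $\{x^\top(t-\beta)\}^2$. Up to a positive factor, this is $\Gamma$. When $\Gamma<0$, \eqref{eq:factor} shows that calibration increases risk at small noise.

The constant in \eqref{eq:factor} agrees with the simulations of \citet{cbz}, who take $a=1$, $m=M=6$ and $(d,n,N)=(2,60,300)$ or $(5,100,500)$. The leading terms above give relative gains of $0.590\,\sigma^2/\eta$ and $0.351\,\sigma^2/\eta$ percent. The reported Monte Carlo gains at $\sigma^2/\eta=0.01$ are $0.0059$ and $0.0035$ percent.

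As in the original statement, $\sigma_0$ and the neighborhoods in Theorem~\ref{thm:main} are not explicit. The supplement of \citet{cbz} also provides quantitative estimates beyond that statement. We recover its $O(\sigma^6)$ risk remainder in Section~\ref{supp:scalar}, but we do not reproduce its likelihood-ratio bound in $\mu$. The large-sample efficiency and bootstrap results of that paper are not revisited here.

\clearpage
\begin{center}{\LARGE\bfseries Supplementary Material}\end{center}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

\section{Proof of the linear improvement theorem}
\label{supp:main}

\subsection{Two identities}
First, $\clip(x)=\chi(x)x$, where $\chi(x)=1/\max\{1,2|x|\}$ is continuous, $0<\chi\le1$ and $\chi(0)=1$. Hence
\begin{equation}\label{eq:J}
 \Delta_p=J\Delta,\qquad J=S^{1/2}\chi(E)S^{-1/2}.
\end{equation}
Second, for all $A,B\succ0$,
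\begin{equation}\label{eq:swap}
 F(A)-F(B)=F(B)(A-B)A^{-1}\{HF(A)-I\}.
\end{equation}
To check this, split $A-B$. The term with $A$ equals $F(A)-F(B)$ because $F(B)H=I$. The term with $B$ vanishes because $F(B)B=(H^\top B^{-1}H)^{-1}H^\top$ and $H^\top A^{-1}\{HF(A)-I\}=0$.

\subsection{Continuity, factorization and sign}

\begin{proof}[Proof of Proposition~\ref{prop:factor}]
(a) Call a function of the configuration and $Z$ \emph{tame} if it is continuous and its norm is bounded by a polynomial in $\|Z\|$, locally uniformly in the configuration. Sums and products of tame functions are tame. By dominated convergence, the expectation of a tame function is continuous in the configuration.

The quantities $H$, $\widehat g(\beta)$ and $S$ are polynomials in $Z$ with continuous coefficients, so they are tame. Continuous scalar functions act continuously on symmetric matrices, by polynomial approximation, and \eqref{eq:order} gives
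\[
 \|S_\lambda^{-1}\|\le2/\eta,\qquad \|J\|\le\|S\|/\eta,\qquad
 \|(H^\top S_\lambda^{-1}H)^{-1}\|\le\tfrac32\|S\|\,\|(H^\top H)^{-1}\| .
\]
Thus $J$, $S_\lambda^{-1}$ and $F_\lambda$ are tame for every $\lambda\in[0,1]$, and (a) follows from \eqref{eq:risk}.

(b) Write $t=\beta+\sigma w$, where $w=(X^\top X)^{-1}X^\top Z\sim N(0,\tau^2I_d)$ and $\tau^2=1/(na_L)$. Since $h(x;\beta)=0$ and $h(x;t)=\sigma xx^\top w$,
\[
 \widehat g(\beta)=-\sigma y,\quad y=\begin{pmatrix}a_Lw\\0\end{pmatrix},\qquad
 \Delta=-\sigma^2TVT^\top,\quad V=V_L-V_U,
\]
where $V_L$ and $V_U$ are the empirical covariances of $X_iX_i^\top w$ and $U_iU_i^\top w$. Both $y$ and $V$ are polynomials in $Z$ that do not involve $\sigma$. By \eqref{eq:J}, $S-S_\lambda=\lambda\sigma^2JTVT^\top$. Applying \eqref{eq:swap} with $A=S$ and $B=S_\lambda$ gives
\[
 R(0)-R(\lambda)=\sigma^2\,\E\bigl\langle(F_0+F_\lambda)y,\,(F_0-F_\lambda)y\bigr\rangle
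 =\lambda\sigma^4\Phi(\sigma),
\]
where
\begin{equation}\label{eq:Phi}
 \Phi(\sigma)=\E\bigl\langle(F_0+F_\lambda)y,\ F_\lambda JTVT^\top S^{-1}(HF_0-I)y\bigr\rangle .
\end{equation}
The integrand is tame, so $\Phi$ is continuous on $[0,\infty)$.

At $\sigma=0$ all pilot scores vanish, so $S=S_\lambda=\eta I$ and $J=I$. Since $H=(a_LI_d,-\delta I_d)^\top$, we get $F_0=F_\lambda=H^\top/q$ and
\[
 F_0y=kw,\qquad F_\lambda T=\frac{a_L+\delta}{q}I_d,\qquad
 T^\top(HF_0-I)y=\{(a_L+\delta)k-a_L\}w=\frac{a_La_U\delta}{q}\,w .
\]
Therefore
\[
 \Phi(0)=\frac{2a_L^3a_U\delta(a_L+\delta)}{\eta q^3}\,\E(w^\top Vw).
\]
Finally, $w^\top V_Lw$ is the empirical variance of the numbers $(X_i^\top w)^2$, whose mean is $a_L\|w\|^2$. The Gaussian moments $\E(x^\top w)^4=3\tau^4\|x\|^4$ and $\E\|w\|^4=d(d+2)\tau^4$ give
\[
 \E(w^\top V_Lw)=\tau^4\Bigl\{\frac3n\sum_{i=1}^n\|X_i\|^4-d(d+2)a_L^2\Bigr\},
\]
and likewise for $V_U$. Hence $\E(w^\top Vw)=\tau^4\Gamma$, which proves \eqref{eq:factor}.
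\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Here $a_L=a^2p$ and $a_U=a^2u$, and the two averages in \eqref{eq:Gamma} are $a^4dp$ and $a^4du$. Thus
\[
 \Gamma=a^4d(p-u)\{3-(d+2)(p+u)\}>0 .
\]
Apply Proposition~\ref{prop:factor} with $\lambda=1/2$. By (b), $\Phi$ is positive on some interval $[0,\sigma_0)$, so $R(1/2)<R(0)$ when $\mu=0$ and $0<\sigma<\sigma_0$. By (a), the set of configurations with $R(1/2)<R(0)$ is open. This covers small simultaneous changes in $\mu$, in both designs and in the prediction values.
\end{proof}

\section{Proofs of the companion results}
\label{supp:other}

\subsection{Bounded scalar corrections}
\label{supp:scalar}

\begin{proof}[Proof of Theorem~\ref{thm:scalar}]
The moments are $m_1=a_L(\theta-t)$ and $m_2=-\delta(\theta-\alpha)$. The root $\theta_\ell$ therefore satisfies $\theta_\ell-\alpha=a_L(t-\alpha)/(a_L-\ell\delta)$, and $\|\theta_\ell-\alpha\|\ge\|t-\alpha\|$ for every response and every $\ell\in[0,1]$. Since $\E\|t-\alpha\|^2\ge v_0\sigma^2$, the triangle inequality in $L^2$ gives
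\begin{equation}\label{eq:floor}
 \sqrt{R^P}\ge\sigma\sqrt{v_0}-\|\mu\| .
\end{equation}
At $\mu=0$ the rule $\ell=0$ attains equality.

At $\mu=0$ every pilot score is $\sigma$ times a linear function of $Z$. With \eqref{eq:J}, this shows that $S_\lambda-\eta I$ is $\sigma^2$ times a tame function of $(\sigma,Z)$. By \eqref{eq:swap} with $A=\eta I$ and $B=S_\lambda$, so is $F_\lambda-H^\top/q$. Hence
\[
 R(0)=\sigma^2\,\E\|kw\|^2+O(\sigma^4)=k^2v_0\sigma^2+O(\sigma^4).
\]
As $k<1$, we have $\sqrt{R(0)}<\sigma\sqrt{v_0}-\|\mu\|$ at $\mu=0$ for small $\sigma>0$. By Proposition~\ref{prop:factor}(a), this persists for $\mu$ near zero, and \eqref{eq:floor} completes the proof.
\end{proof}

The same observation gives a rate in \eqref{eq:factor}. We have $S^{-1}-\eta^{-1}I=-\eta^{-1}S^{-1}(S-\eta I)$, and $|1-\chi(x)|\le2|x|$ gives $\|J-I\|\le2\|S\|\|\Delta\|/\eta^2$. For $\sigma\le1$, each factor in \eqref{eq:Phi} thus differs from its value at zero by at most $\sigma^2$ times a polynomial in $\|Z\|$. Consequently $R(0)-R(\lambda)=\lambda\Phi(0)\sigma^4+O(\sigma^6)$.

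\subsection{The logistic path}

\begin{proof}[Proof of Theorem~\ref{thm:logistic}]
Work on $\mathcal E$. Put $\xi_j=2K_j-3\in\{-1,1\}$, $r=u/p\in(0,1)$ and $z_j=6\expit(a\theta_j)-3\in(-3,3)$. Then
\[
 m_1=\frac{ap}{6}(z-\xi),\qquad m_2=\frac{ap}{6}(r-1)z,
\]
and the pilot has $z=\xi$. Within group $j$, the pilot outcome scores sum to zero and the prediction score is the constant $a\xi_je_j/6$. The cross covariance is therefore zero. The outcome scores have covariance $(2a^2p/9)I_d$, and
\[
 C_L=\frac{a^2}{36}(pI_d-p^2\xi\xi^\top),\qquad
 C_U=\frac{a^2}{36}(uI_d-u^2\xi\xi^\top).
\]
Their eigenvalues on $\xi$ are $c_L=a^2p(1-dp)/36$ and $c_U=a^2u(1-du)/36$. The hypotheses on $p$ and $u$ give $c_L>c_U$.

The plane with basis $(\xi,0),(0,\xi)$ is invariant under the symmetric matrices $S$ and $\Delta$, hence under $S_\lambda$. On this plane $S=\diag(C,D)$, where $C=2a^2p/9+\eta$ and $D=c_L+\rho c_U+\eta$. There $\Delta$ has rank one, so clipping only rescales it:
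\[
 S_\lambda=\begin{pmatrix}C&0\\0&D\end{pmatrix}
 -\lambda\gamma\begin{pmatrix}1&-1\\-1&1\end{pmatrix},\qquad
 \gamma=\min\Bigl\{c_L-c_U,\ \frac{CD}{2(C+D)}\Bigr\}\in(0,D).
\]
The criterion extends to a strictly convex quadratic in $z\in\mathbb R^d$. Its normal equations hold at $z=\phi\xi$ exactly when $(\phi-1,(r-1)\phi)^\top$ is a multiple of
\[
 S_\lambda\begin{pmatrix}1-r\\1\end{pmatrix}
 =\begin{pmatrix}(1-r)C+\lambda r\gamma\\ D-\lambda r\gamma\end{pmatrix}.
\]
The minimizer is thus $z=\phi_\lambda\xi$, that is, $\theta=b_\lambda\xi$, where
\begin{equation}\label{eq:odds}
 \frac{1-\phi_\lambda}{\phi_\lambda}
 =(1-r)\,\frac{(1-r)C+\lambda r\gamma}{D-\lambda r\gamma},\qquad
 b_\lambda=\frac1a\logit\Bigl(\frac12+\frac{\phi_\lambda}{6}\Bigr).
\end{equation}
These odds are positive and strictly increasing in $\lambda$. Hence $0<\phi_\lambda<1$, the minimizer lies in $(-3,3)^d$, and $b_\lambda$ is positive and strictly decreasing.

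The counts are independent and $P(K_j=2)/P(K_j=1)=e^{a\beta_j}$, so $\E(\xi_j\mid\mathcal E)=\tanh(a\beta_j/2)$. Therefore
\[
 R^c(\lambda)=db_\lambda^2-2b_\lambda\sum_j\beta_j\tanh(a\beta_j/2)+\|\beta\|^2 .
\]
Subtraction gives the risk identity, and $x\tanh(ax/2)\le ax^2/2$ gives the last assertion.
\end{proof}

\end{document}
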